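\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of superlinear convergence for a nonmonotone multiobjective proximal quasi-Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Jiang's theorem on the nonmonotone proximal quasi-Newton method for strongly convex multiobjective composite problems: under the Dennis--Mor\'e criterion, the iterates converge superlinearly to a Pareto optimum. Varying the solution of the subproblem along a segment produces one first-order inequality. Pareto optimality, convergence of the whole sequence and the superlinear rate all follow from it. The proof uses no multipliers, minimax theorem or subdifferential calculus, and it does not need the uniform lower bound on the Hessian approximations assumed in the original theorem.
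\end{abstract}

\section{Introduction}

Our subject is the class of multiobjective composite optimization problems (MCOPs)
\begin{equation}\label{MCOP}
\min_{x\in\mathbb{R}^n}\ F(x)=(F_1(x),\dots,F_p(x))^T,\qquad F_j=f_j+g_j. \tag{MCOP}
\end{equation}
Each $f_j:\mathbb{R}^n\to\mathbb{R}$ is strongly convex with modulus $m>0$ and has an $L$-Lipschitz gradient. Each $g_j:\mathbb{R}^n\to\mathbb{R}$ is convex, hence continuous, and may be nonsmooth.

For smooth objectives, Fliege and Svaiter \cite{FS00} developed a steepest descent method and Fliege et al.\ \cite{FDS09} a Newton method. For MCOPs, proximal gradient, Newton and quasi-Newton methods are due to Tanabe et al.\ \cite{TFY19}, Ansary \cite{A23}, and Peng and Ren \cite{PR21}, respectively. Chen et al.\ \cite{CJTY23} then proved that Ansary's method converges superlinearly.

Jiang \cite{J23} combined BFGS matrices with an average-type line search to obtain the nonmonotone proximal quasi-Newton algorithm (NPQNA). The main result of that paper, \cite[Theorem 5.3]{J23}, is superlinear convergence under the Dennis--Mor\'e criterion. The argument first obtains convergence from the KKT system of the subproblem and the continuity of its optimal value. Following \cite{CJTY23}, it then chooses weights by Sion's minimax theorem, expands the weighted objective to second order from $x^k$ towards both $x^{k+1}$ and the limit $x^*$, compares the remainders, and solves a quadratic inequality.

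Recently, Chen and Yang \cite[Theorem 3.1]{CY26} proved a superlinear rate for a related method with one matrix common to all objectives. They take convergence, unit steps and $F(x^*)\preceq F(x^k)$ as hypotheses. Their proof also goes through minimax weights, the two expansions and a quadratic inequality.

In this paper, we prove Jiang's theorem by a shorter route, which differs from these arguments in three ways. Firstly, no weights are formed, because for each comparison point a single objective suffices. Secondly, we apply strong convexity at the new point instead of expanding at the old one. This bounds $\|x^{k+1}-x^*\|$ directly by the error of the model gradients, so there are no remainders to compare and no quadratic inequality to solve. Thirdly, the same inequality proves convergence to a Pareto optimum, so neither Pareto criticality nor continuity of the optimal value is needed.

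Bounding the error by a residual that is small relative to the step is the classical plan of Dennis and Mor\'e \cite{DM74}. Prudente and Souza \cite{PS22,PS23} followed it for smooth multiobjective BFGS methods with Wolfe steps. Related error bounds for strongly convex MCOPs, in terms of merit functions, are given by Tanabe et al.\ \cite{TFY20}. Our contribution is the form this plan takes in Lemma \ref{key}, and its use for both the global and the local analysis of NPQNA.

Section 2 proves the basic inequality. Sections 3 and 4 describe the line search and the algorithm. Section 5 proves convergence and the superlinear rate, and Section 6 concludes.

\section{Preliminaries}

We use the Euclidean inner product and norm, and the index $j$ always ranges over $\{1,\dots,p\}$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for symmetric matrices. A point $x^*$ is a \emph{Pareto optimum} if $F(z)\preceq F(x^*)$ implies $F(z)=F(x^*)$. Strong convexity of $f_j$ means that
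\begin{equation}\label{sc}
f_j(z)\ge f_j(u)+\langle\nabla f_j(u),z-u\rangle+\frac m2\|z-u\|^2\qquad\text{for all }u,z\in\mathbb{R}^n.
\end{equation}
Each $F_j$ is continuous and strongly convex, so it is bounded below and has bounded sublevel sets.

Given a point $x$ and symmetric positive definite matrices $B_j$, the direction subproblem is
\begin{equation}\label{sub}
\min_{w\in\mathbb{R}^n}\max_j Q_j(w),\qquad
Q_j(w):=\langle\nabla f_j(x),w\rangle+\frac12\langle w,B_jw\rangle+g_j(x+w)-g_j(x).
\end{equation}
Its objective is strongly convex, so it has a unique solution $d$. Let $\theta$ be the optimal value, and define the residual
$$r:=\max_j\|\nabla f_j(x+d)-\nabla f_j(x)-B_jd\|.$$

\begin{lemma}\label{key}
Let $u=x+d$. For every $z\in\mathbb{R}^n$,
\begin{equation}\label{basic}
\frac m2\|z-u\|^2\le\max_j\{F_j(z)-F_j(u)\}+r\|z-u\|.
\end{equation}
Moreover, $\theta\le-\frac12\min_j\langle d,B_jd\rangle$.
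\end{lemma}

\begin{proof}
Put $v=z-u$. Since $\theta$ is the optimal value, for each $t\in(0,1]$ some $j$ satisfies $Q_j(d+tv)\ge\theta$. Fix one $j$ that does so along a sequence $t\downarrow0$. For these $t$, convexity of $g_j$ gives
$$0\le\theta-Q_j(d)\le Q_j(d+tv)-Q_j(d)\le tD+\frac{t^2}{2}\langle v,B_jv\rangle,$$
where $D:=\langle\nabla f_j(x)+B_jd,v\rangle+g_j(z)-g_j(u)$. Letting $t\downarrow0$ gives $Q_j(d)=\theta$. Dividing by $t$ first gives $D\ge0$. By \eqref{sc},
$$F_j(z)-F_j(u)\ge D+\langle\nabla f_j(u)-\nabla f_j(x)-B_jd,v\rangle+\frac m2\|v\|^2\ge-r\|v\|+\frac m2\|v\|^2,$$
which proves \eqref{basic}. In the case $z=x$ we have $v=-d$ and $0\le D=-\theta-\frac12\langle d,B_jd\rangle$, which proves the last assertion.
\end{proof}

In particular $\theta\le0$, with equality exactly when $d=0$. In that case $r=0$, and \eqref{basic} shows that $x$ is a Pareto optimum.

\section{Nonmonotone Line Search}

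Write $d^k,\theta_k,r_k$ for the quantities above when $x=x^k$ and $B_j=B_j^k$, and suppose that $d^k\ne0$. Lemma \ref{key} gives
\begin{equation}\label{theta}
\theta_k\le-\frac{b_k}{2}\|d^k\|^2,\qquad\text{where }\ b_k:=\min_j\frac{\langle d^k,B_j^kd^k\rangle}{\|d^k\|^2}>0.
\end{equation}

NPQNA uses the rule of Zhang and Hager \cite{ZH04}, which Mita et al.\ \cite{MFY19} extended to several objectives. Fix $\rho,\tau\in(0,1)$, $\mu>0$ and $\eta_{\max}\in[0,1)$. Given $C^k\in\mathbb{R}^p$ and $q_k\ge1$, the step size $\alpha_k$ is the first $t$ in the list $\mu,\mu\rho,\mu\rho^2,\dots$ for which
\begin{equation}\label{test}
F_j(x^k+td^k)\le C_j^k+\tau t\theta_k\qquad\text{for all }j.
\end{equation}
One then chooses $\eta_k\in[0,\eta_{\max}]$ and sets
\begin{equation}\label{update}
x^{k+1}=x^k+\alpha_kd^k,\qquad q_{k+1}=\eta_kq_k+1,\qquad
C^{k+1}=\frac{\eta_kq_kC^k+F(x^{k+1})}{q_{k+1}}.
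\end{equation}
The two facts we need about this rule, Lemmas \ref{step} and \ref{values}, are standard (cf.\ \cite{ZH04,MFY19,J23}). We include their proofs.

\begin{lemma}\label{step}
If $F(x^k)\preceq C^k$, then the line search terminates,
$$\alpha_k\ge\min\{\mu,\ \rho,\ \rho(1-\tau)b_k/L\},\qquad\text{and}\qquad F(x^{k+1})\preceq C^{k+1}\preceq C^k.$$
\end{lemma}

\begin{proof}
For $t\in(0,1]$, convexity and $Q_j(0)=0$ give $Q_j(td^k)\le t\theta_k$. Equivalently,
\begin{equation}\label{model}
F_j(x^k+td^k)\le F_j(x^k)+t\theta_k+E_j^k(t),
\end{equation}
where
$$E_j^k(t):=f_j(x^k+td^k)-f_j(x^k)-t\langle\nabla f_j(x^k),d^k\rangle-\frac{t^2}{2}\langle d^k,B_j^kd^k\rangle.$$
By Lipschitz continuity of $\nabla f_j$ and \eqref{theta}, $E_j^k(t)\le\frac L2t^2\|d^k\|^2\le Lt^2|\theta_k|/b_k$. Hence \eqref{test} holds whenever $0<t\le\min\{1,(1-\tau)b_k/L\}$, and the search terminates. The bound on $\alpha_k$ follows because either $\alpha_k=\mu$ or $\alpha_k/\rho$ was rejected. Finally, $F(x^{k+1})\preceq C^k$ by \eqref{test}, and $C^{k+1}$ is a convex combination of these two vectors.
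\end{proof}

\section{The nonmonotone proximal quasi-Newton method for MCOPs}

The method of \cite{J23} reads as follows, with the stopping tolerance set to zero for the asymptotic analysis.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1} NPQNA
\smallskip\hrule
\begin{description}
\item[Step 1] Take $x^0\in\mathbb{R}^n$. Put $q_0=1$, $C^0=F(x^0)$, $B_j^0=I$ and $k=0$.
\item[Step 2] Compute $d^k$ and $\theta_k$ from \eqref{sub}. Stop if $\theta_k=0$.
\item[Step 3] Find $\alpha_k$ by \eqref{test} and apply \eqref{update}.
\item[Step 4] With $s=x^{k+1}-x^k$ and $y_j=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$, put
\begin{equation}\label{bfgs}
B_j^{k+1}=B_j^k-\frac{B_j^kss^TB_j^k}{\langle s,B_j^ks\rangle}+\frac{y_jy_j^T}{\langle s,y_j\rangle}.
\end{equation}
Increase $k$ by one and go to Step 2.
\end{description}
\hrule\medskip

In \cite{J23} the update \eqref{bfgs} is skipped when $\langle s,y_j\rangle\le0$. This never happens here, since $\langle s,y_j\rangle\ge m\|s\|^2>0$. For the same reason the BFGS matrices stay positive definite, and Lemma \ref{step} applies at every iteration by induction. If the algorithm stops, it does so at a Pareto optimum. From now on we assume that it does not stop, so that $d^k\ne0$ for all $k$.

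\section{Convergence Analysis}

Only Theorem \ref{bfgsthm} below uses the formula \eqref{bfgs}. The other results hold for arbitrary symmetric positive definite matrices $B_j^k$. We begin with the function values.

\begin{lemma}\label{values}
The sequence $\{x^k\}$ is bounded, $\{F(x^k)\}$ converges, and $\alpha_k\theta_k\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{step}, $F(x^k)\preceq C^k\preceq C^0$, so $\{x^k\}$ is bounded. Each $\{C_j^k\}$ is nonincreasing and bounded below, hence convergent. Since $q_k\le1/(1-\eta_{\max})$ by induction, \eqref{test} and \eqref{update} give
$$0\le\tau\alpha_k|\theta_k|\le C_j^k-F_j(x^{k+1})=q_{k+1}(C_j^k-C_j^{k+1})\to0.$$
This proves both remaining assertions.
\end{proof}

Convergence of the iterates now follows by passing to the limit in \eqref{basic}.

\begin{theorem}\label{global}
Suppose that there are $c,M>0$ and an infinite set $\mathcal K$ of indices such that
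\begin{equation}\label{good}
b_k\ge c\quad\text{and}\quad\max_j\|B_j^kd^k\|\le M\|d^k\|\qquad\text{for }k\in\mathcal K.
\end{equation}
Then $d^k\to0$ along $\mathcal K$, and the whole sequence $\{x^k\}$ converges to a Pareto optimum.
\end{theorem}

\begin{proof}
Along $\mathcal K$, Lemma \ref{step} bounds $\alpha_k$ away from zero. Hence, along $\mathcal K$, we have $\theta_k\to0$ by Lemma \ref{values}, $d^k\to0$ by \eqref{theta}, and $r_k\le(L+M)\|d^k\|\to0$. Let $x^*$ be an accumulation point of $\{x^k\}_{k\in\mathcal K}$. Taking limits in \eqref{basic} with $z$ fixed gives
$$\frac m2\|z-x^*\|^2\le\max_j\{F_j(z)-F_j(x^*)\}\qquad\text{for all }z\in\mathbb{R}^n.$$
Thus $F(z)\preceq F(x^*)$ forces $z=x^*$, and $x^*$ is a Pareto optimum. By continuity, the limit of $\{F(x^k)\}$ is $F(x^*)$. The choice $z=x^k$ therefore shows that $x^k\to x^*$.
\end{proof}

The next theorem recovers \cite[Theorems 5.1 and 5.2]{J23}. It is not used in the proof of the superlinear rate. Its proof is the trace and determinant argument of Byrd and Nocedal \cite{BN89}, which was applied to several objectives in \cite{PS22}.

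\begin{theorem}\label{bfgsthm}
With the update \eqref{bfgs}, condition \eqref{good} always holds. Hence $\{x^k\}$ converges to a Pareto optimum.
\end{theorem}

\begin{proof}
Since $s=\alpha_kd^k$, the Cauchy--Schwarz inequality gives
$$b_{jk}:=\frac{\langle s,B_j^ks\rangle}{\|s\|^2}\le\frac{\|B_j^kd^k\|}{\|d^k\|}\le\frac{\|B_j^ks\|^2}{\langle s,B_j^ks\rangle}=:a_{jk}.$$
The function $\psi(B)=\operatorname{tr}B-\ln\det B$ is positive on positive definite matrices. Take traces in \eqref{bfgs} and use the BFGS identity $\det B_j^{k+1}=\det B_j^k\cdot\langle s,y_j\rangle/\langle s,B_j^ks\rangle$ (see \cite{BN89}). As $\langle s,y_j\rangle\ge m\|s\|^2$ and $\|y_j\|\le L\|s\|$, we obtain
$$\psi(B_j^{k+1})\le\psi(B_j^k)+\kappa-(a_{jk}-\ln b_{jk}),\qquad\kappa:=L^2/m-\ln m.$$
Because $\sum_j\psi(B_j^k)$ stays positive, $\sum_j(a_{jk}-\ln b_{jk})\le N:=p\kappa+1$ for infinitely many $k$. Each summand is at least $a_{jk}-\ln a_{jk}\ge a_{jk}/2>0$. For these $k$ each summand is therefore at most $N$, so $a_{jk}\le2N$ and $b_{jk}\ge e^{-N}$ for every $j$.
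\end{proof}

For the rate we impose the Dennis--Mor\'e criterion \cite[Assumption 5.1]{J23}. There $x^*$ is the limit of the iterates, but an accumulation point is enough.

\begin{assumption}\label{DM}
Each $f_j$ is twice continuously differentiable, and $\{x^k\}$ has an accumulation point $x^*$ such that
$$\|(\nabla^2f_j(x^*)-B_j^k)d^k\|=o(\|d^k\|)\quad\text{as }k\to\infty,\quad\text{for all }j.$$
\end{assumption}

We can now prove the main theorem. As in the proofs of \cite{J23}, the first trial step is $\mu=1$.

\begin{theorem}\label{main}
Let $\mu=1$ and let Assumption \ref{DM} hold. Then $x^*$ is a Pareto optimum, and $\{x^k\}$ converges to $x^*$ superlinearly. For all large $k$ we have $\alpha_k=1$, $x^k\ne x^*$ and
\begin{equation}\label{error}
\|x^{k+1}-x^*\|\le\frac2m\,r_k.
\end{equation}
Moreover, put $\tau_k:=\|x^{k+1}-x^k\|/\|x^k-x^*\|$. For each $0<\epsilon\le m(1-\tau)/3$ there is $K_\epsilon$ such that, for all $k\ge K_\epsilon$,
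\begin{equation}\label{original}
\begin{gathered}
\|x^{k+1}-x^*\|\le\sqrt{\frac{3\epsilon(1+\tau_k^2)}{m}}\,\|x^k-x^*\|,\\
\tau_k\in\left[\frac{m-\sqrt{6m\epsilon-9\epsilon^2}}{m-3\epsilon},\ \frac{m+\sqrt{6m\epsilon-9\epsilon^2}}{m-3\epsilon}\right].
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Since $\nabla^2f_j(x^*)\succeq mI$, Assumption \ref{DM} gives \eqref{good} for all large $k$, with $c=m/2$ and $M=1+\max_j\|\nabla^2f_j(x^*)\|$. By Theorem \ref{global}, $d^k\to0$ and $\{x^k\}$ converges to a Pareto optimum, which must be $x^*$.

By continuity of the Hessians and Assumption \ref{DM}, $\|(\nabla^2f_j(\xi)-B_j^k)d^k\|=o(\|d^k\|)$ uniformly for $\xi$ on the segment from $x^k$ to $x^k+d^k$. Taylor's formula therefore gives
$$E_j^k(1)=o(\|d^k\|^2)\qquad\text{and}\qquad r_k=o(\|d^k\|).$$
For large $k$ we have $\theta_k\le-\frac m4\|d^k\|^2$ by \eqref{theta}, so \eqref{model} yields
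$$F_j(x^k+d^k)\le F_j(x^k)+\tau\theta_k\qquad\text{for all $j$ and all large $k$}.$$
As $F(x^k)\preceq C^k$, the unit step is accepted from some index on. From that index, each $F_j(x^k)$ decreases strictly to $F_j(x^*)$, and in particular $e_k:=\|x^k-x^*\|>0$.

Now apply \eqref{basic} with $u=x^{k+1}$ and $z=x^*$. The maximum on the right is negative, so $\frac m2e_{k+1}^2\le r_ke_{k+1}$. This is \eqref{error}. With $\delta_k:=2r_k/(m\|d^k\|)\to0$, it gives
$$e_{k+1}\le\delta_k\|d^k\|\le\delta_k(e_{k+1}+e_k),\qquad\text{hence}\qquad\frac{e_{k+1}}{e_k}\le\frac{\delta_k}{1-\delta_k}\to0.$$
Thus the convergence is superlinear.

The first line of \eqref{original} holds as soon as $e_{k+1}/e_k\le\sqrt{3\epsilon/m}$. The interval in the second line contains $1$ in its interior, because $3\epsilon<m$ implies $\sqrt{6m\epsilon-9\epsilon^2}>3\epsilon$. Since $|\tau_k-1|\le e_{k+1}/e_k\to0$, it contains $\tau_k$ for all large $k$.
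\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 5.3]{J23}, which also assumes that $B_j^k\succeq mI$ and that $\{x^k\}$ is bounded. The proof given there applies the Dennis--Mor\'e estimate to $x^*-x^k$ as well as to $d^k$, although the criterion concerns only $d^k$. The proof above needs it for $d^k$ alone.
\end{remark}

\begin{remark}
The algorithm in \cite{J23} is displayed with any $\mu>0$ but analyzed with $\alpha_k=\rho^{h_k}$ for integers $h_k\ge0$, that is, with $\mu=1$. The theorem fails for general $\mu$. For example, let $n=p=1$, $f_1(x)=x^2/2$, $g_1=0$, $x^0\ne0$ and $\mu=1/2$. Then $B_1^k=1$ is the exact Hessian and the first trial step is always accepted, yet $x^{k+1}=x^k/2$.
\end{remark}

\section{Conclusions}

The convergence theory of NPQNA for strongly convex MCOPs follows from inequality \eqref{basic} and the standard line search estimates. Its limit along a subsequence shows that the whole sequence converges to a Pareto optimum. Evaluated at that optimum, it bounds the new error by $2r_k/m$, and the Dennis--Mor\'e criterion makes this bound negligible relative to the step. As in \cite{J23}, the criterion is a hypothesis: we have not derived it from the BFGS formula. For smooth problems and Wolfe steps, such derivations are given in \cite{PS22,PS23} under stronger continuity assumptions on the Hessians.

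\end{document}
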